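\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ini}{\operatorname{in}}
\title{Multiplier degrees in Gram certificates for the Vasc and Shapiro cyclic sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Guo, Qiu, Cao, Feng and Gao proved the eleven-variable Vasc inequality by two
Gram-matrix identities, with a linear and a quadratic multiplier. We prove that
neither degree can be lowered. The 512 blocks of the second identity are also
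necessary, for every multiplier that is a form of even degree positive on the
closed orthant away from the origin. We then consider certificates of the same
kind for a lower bound $\gamma n$ on the $n$-variable Vasc sum, with $\gamma$
fixed. No multiplier is needed for $\gamma\le-1/2$. For $\gamma$ strictly
between $-1/2$ and the best possible constant $-0.02198\ldots$, the least
multiplier degree is $\Theta(n)$, and a power of the coordinate sum can be a
multiplier only if its degree is exponential in $n$. The same holds for
Shapiro's sum, with thresholds $0$ and $0.49456\ldots$. The new proofs use no
machine computation.
\end{abstract}

\section{Introduction}\label{sec:intro}
We determine the least multiplier degrees in the certificates of Guo, Qiu, Cao,
Feng and Gao \cite{GQCFG}, and the growth of such degrees with the number of
variables. For $n\ge3$, $\theta\in\{0,1\}$ and $x\in\R_{>0}^n$, put
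\[
 d_i=x_{i+1}+x_{i+2},\qquad D_n=\prod_{i=0}^{n-1}d_i,\qquad
 S_{n,\theta}=\sum_{i=0}^{n-1}\frac{x_i-\theta x_{i+1}}{d_i},
\]
with subscripts modulo $n$. This is the Vasc sum for $\theta=1$ and Shapiro's sum
for $\theta=0$. We write $\ell$ for the sum of the variables.

A \emph{Gram certificate} for a polynomial $f$ is an identity
\begin{equation}\label{eq:gram}
 Mf=\sum_{\mu\in\{0,1\}^n}x^\mu\sigma_\mu,
\end{equation}
where each $\sigma_\mu$ is a sum of squares of real polynomials. The
\emph{multiplier} $M$ may be any nonzero polynomial that is nonnegative on the
orthant. The nonzero summands are the \emph{blocks}, and $\mu$ is the \emph{mask}
of a block. Let $\delta(f)$ be the least degree of a multiplier for $f$.

Set $P=D_{11}S_{11,1}$, $H=\sum_i\partial_iP$ and $B=P|_{x_{10}=0}$. The proof of
$S_{11,1}\ge0$ in \cite{GQCFG} rests on Gram certificates for $H$ and $B$. The
first has multiplier $\ell$. The second has $512$ blocks, and its multiplier is a
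quadratic form positive on $\R_{\ge0}^{10}\setminus\{0\}$.

\begin{theorem}\label{thm:eleven}
One has $\delta(H)=1$ and $\delta(B)=2$. If the multiplier of a Gram certificate
for $B$ is a form of even degree positive on $\R_{\ge0}^{10}\setminus\{0\}$, then
the certificate has at least $512$ blocks.
\end{theorem}

The inequality $S_{n,1}\ge0$ is false for all $n\ge12$; see
\cite[Table~1]{GQCF}. What holds in every dimension is
$S_{n,\theta}\ge\gamma_\theta n$, where
$\gamma_\theta=\lim_n\inf_xS_{n,\theta}/n=\inf_{n,x}S_{n,\theta}/n$. By the
theorems of Drinfeld \cite{Dr} and Elbert \cite{El},
\[
 \gamma_0=0.49456\ldots,\qquad\gamma_1=-0.02198\ldots.
\]
For fixed $\theta$ and $\gamma$, define
\[
 P_n=D_n\,(S_{n,\theta}-\gamma n),\qquad B_n=P_n|_{x_{n-1}=0}.
\]

\begin{theorem}\label{thm:growth}
Fix $\theta\in\{0,1\}$ and $\gamma\le\gamma_\theta$. There are constants
$\kappa,K>0$ such that the following hold for all sufficiently large $n$.
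\begin{enumerate}
\item[(i)] If $\gamma\le-\theta/2$, then $\delta(P_n)=0$.
\item[(ii)] If $\gamma>-\theta/2$, then $\delta(P_n)\ge\delta(B_n)\ge\kappa n$.
If moreover $\ell^k$ is a multiplier for $P_n$ or for $B_n$, then
$k\ge2^{(\gamma+\theta/2)n/7}$.
\item[(iii)] If $\gamma<\gamma_\theta$, then $\delta(P_n)\le Kn$.
\end{enumerate}
\end{theorem}

Thus even the bound $n/1000$ for Shapiro's sum needs a multiplier of linear
degree, while linear degree suffices for the bound $0.494n$. The lower bounds
hold already for $B_n$, so they also apply to proofs that certify a translation
derivative and a boundary face separately.

The degree lower bounds come from a face on which every second coordinate
vanishes. There the inequality becomes a cyclic arithmetic--geometric-mean
inequality. For eleven variables, one linear functional with values $0$ and $1$
on monomials excludes both lower degrees. For large $n$, we integrate each block
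against a probability measure adapted to its mask. These measures all have the
same moments, which allows the resulting estimates to be added.

\subsection{Related work and contribution}
The closest work is \cite{GQCFG}, which leaves open whether its multipliers are
optimal. We take the inequalities $\delta(H)\le1$ and $\delta(B)\le2$ from it.
The nine-variable proof \cite{GQCF} and the independent eleven-variable proof of
Xu and Yu \cite{XY} subdivide the orthant, and our lower bounds do not concern
certificates of that type.

Guo, Kaltofen and Zhi \cite{GKZ} exclude denominators of a given degree for
particular polynomials by dual certificates found numerically. Blekherman,
Gouveia and Pfeiffer \cite{BGP} construct quartics whose sum-of-squares
multipliers have degree at least linear in the number of variables. Coleman and
Pasechnik \cite{CP} determine the degrees and dimensions in which quadratic
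multipliers always suffice. Reznick \cite{Re05} shows that no single multiplier
serves all forms outside Hilbert's cases. Theorem~\ref{thm:growth} gives upper
and lower bounds of the same order for two classical families, and its lower
bound persists when the inequality is weakened by a term of order $n$.

Several ingredients are classical. The use of Newton polytopes and midpoints
follows Choi and Lam \cite{CL} and Reznick \cite{Re78,Re89}. Our measures are
built from the indeterminate moment problem of Stieltjes \cite{St}. Indeterminate
moments also occur in Zhao's degree estimates for other square certificates
\cite{Zh}. The upper bound uses Artin's theorem \cite{Ar}, a supporting-line
argument in the spirit of \cite{Dr}, and a standard identity for elementary
symmetric means; compare \cite[Chapter~II]{HLP}.

\section{Reduction to a cyclic sum of ratios}\label{sec:reduction}

\subsection{Gram terms and their supports}
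A \emph{Gram term} is a nonzero expression $x^\mu q^2$, where $\mu$ is a mask and
$q$ is a real Laurent polynomial. Its \emph{diagonal exponents} are the vectors
$\mu+2\alpha$ with $x^\alpha$ occurring in $q$. Every exponent of the term is a
midpoint of two diagonal exponents, possibly equal.

Let $\T$ be the set of finite sums of Gram terms. It contains all Laurent
monomials and is closed under sums and products. It is preserved when the
variables are replaced by positive multiples of Laurent monomials. For a real
weight vector $w$, let $\ini_wF$ be the part of $F$ of largest weight.

\begin{lemma}\label{lem:newton}
Let $F=\sum_\nu F_\nu$ be a nonempty sum of Gram terms. Then $\ini_wF$ is a sum
of some of the Gram terms $\ini_wF_\nu$. All diagonal exponents of all $F_\nu$
lie in the Newton polytope of $F$.
\end{lemma}
\begin{proof}
The expression $\ini_w(x^\mu q^2)=x^\mu(\ini_wq)^2$ is nonzero and nonnegative on
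the open orthant. Hence the parts of largest weight cannot cancel. In particular,
no diagonal exponent has larger weight than $\ini_wF$. Since $w$ is arbitrary,
the second assertion follows.
\end{proof}

If $F$ is a polynomial, then $\mu+2\alpha\ge0$ forces $\alpha\ge0$. So an
identity~\eqref{eq:gram} exists exactly when $Mf\in\T$.

\begin{lemma}[Restriction]\label{lem:restrict}
Let $f_0\ne0$ be obtained from $f$ by setting some variables to zero. If $f$ has
a multiplier $M$, then $f_0$ has a multiplier $M_0$ with $\deg M_0\le\deg M$. If
$M=\ell^k$, one may take $M_0=\ell^k$ in the remaining variables.
\end{lemma}
\begin{proof}
Replace each discarded variable $x_j$ by $b_jy$, choosing $b_j>0$ so that $M$
does not become zero. Let $M_0$ be the coefficient of the lowest power of $y$ in
$M$. Letting $y\downarrow0$ shows that $M_0$ is nonnegative on the orthant. The
coefficient of the lowest power of $y$ in $Mf$ is $M_0f_0$, and it lies in $\T$
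by Lemma~\ref{lem:newton}.
\end{proof}

\subsection{The alternating face}
Let $n\ge5$ and $m=\lceil n/2\rceil$. In variables $u_1,\ldots,u_m$, indexed
modulo $m$, put
\[
 t_j=u_{j-1}/u_j,\qquad s=t_1+\cdots+t_m.
\]
For even $n$, substitute $x=(u_1,0,u_2,0,\ldots,u_m,0)$ and put $v=1$. Then
$S_{n,\theta}=s-\theta m$. For odd $n$, substitute
\begin{equation}\label{eq:face}
 x=(u_m,u_1,0,u_2,0,\ldots,u_{m-1},0)
\end{equation}
and put $v=u_1+u_m$. Then $S_{n,\theta}=s-\theta(m-1)-\theta u_m/v$. In both
cases $x_{n-1}=0$, and $D_n$ becomes $v$ times a monomial.

We say that a nonzero polynomial $M(u)$ \emph{certifies $s\ge c$} if, for some
polynomial $R$,
\begin{equation}\label{eq:cert}
 F:=Ms-R\in\T,\qquad M\ge0\ \text{ and }\ R\ge cM\quad\text{on }\R_{\ge0}^m.
\end{equation}
Evaluation near $\one=(1,\ldots,1)$ shows that this forces $c\le m$.

\begin{lemma}\label{lem:face}
If $B_n$ has a multiplier of degree $k$, then a polynomial $M$ of degree at most
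$k+1$ certifies $s\ge(\gamma+\theta/2)n-1$. If the multiplier is $\ell^k$, one
may take $M=v\ell^k$.
\end{lemma}
\begin{proof}
The restriction of $B_n$ is a monomial times $vs-v'$, where $v'$ is a polynomial
with $v'\ge(\gamma n+\theta(m-1))v$ on the orthant. Take $M_0$ from
Lemma~\ref{lem:restrict}, and put $M=vM_0$ and $R=v'M_0$.
\end{proof}

Let $\tau_j=\ee_{j-1}-\ee_j$ be the exponent of $t_j$, and let $\Delta$ be the
convex hull of the $\tau_j$. Note that $0\in\Delta$.

\begin{lemma}\label{lem:lattice}
Let $\alpha=a+\tau$ be an integer vector, with $a\in\R_{\ge0}^m$ and
$\tau\in\Delta$. If $\alpha_j<0$, then $\tau=\tau_j$ and $a_j=0$.
\end{lemma}
\begin{proof}
We have $\alpha_j\le-1$. The $j$th coordinate is at least $-1$ on $\Delta$, with
equality only at $\tau_j$.
\end{proof}

\section{The eleven-variable certificates}\label{sec:eleven}
Here $m=6$ and $v=u_1+u_6$. On the face~\eqref{eq:face}, $B$ is a monomial times
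\[
 p=v(s-5)-u_6.
\]

\subsection{A separating functional}
Consider the polytope
\[
 \cQ=\operatorname{conv}(\ee_1,\ldots,\ee_6)
     +\operatorname{conv}(\ee_1,\ee_6)+\Delta.
\]
We identify monomials with their exponents. Each lattice point of $\cQ$ has one
of the forms
\begin{equation}\label{eq:types}
 t_ju_au_b\quad(b\in\{1,6\},\ j\notin\{a,b\}),\qquad\quad
 u_au_b\quad(b\in\{1,5,6\}).
\end{equation}
For a point with a negative coordinate, this follows from
Lemma~\ref{lem:lattice}. Every other lattice point is an ordinary quadratic
monomial. On the three summands of $\cQ$, the function
$\alpha_1+\alpha_5+\alpha_6$ has minima $0$, $1$ and $-1$, the last attained only
at $\tau_5$. It therefore vanishes on $\cQ$ only where $\alpha_5=-1$, which gives
the second form.

The \emph{odd set} of a monomial is the set of indices with odd exponent. Let
$\cE$ be the set of ten monomials in Table~\ref{tab:E}. For a Laurent polynomial
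$F$, let $\Lambda(F)$ be the sum of its coefficients at monomials outside $\cE$.

\begin{table}[ht]
\centering\small
\caption{The monomials omitted by $\Lambda$.}\label{tab:E}
\begin{tabular}{@{}ll@{\qquad}ll@{\qquad}ll@{}}
\toprule
Monomial&Odd set&Monomial&Odd set&Monomial&Odd set\\
\midrule
$t_4u_1^2,\ t_4u_6^2$&$\{3,4\}$&$t_5u_2u_1$&$\{1,2,4,5\}$&$t_2u_4u_6$&$\{1,2,4,6\}$\\
$t_2u_4u_1$&$\{2,4\}$&$t_5u_2u_6$&$\{2,4,5,6\}$&$t_3u_5u_1$&$\{1,2,3,5\}$\\
$t_4u_1u_6$&$\{1,3,4,6\}$&$t_6u_3u_1$&$\{1,3,5,6\}$&$t_3u_5u_6$&$\{2,3,5,6\}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:functional}
If $F\in\T$ has all its exponents in $\cQ$, then $\Lambda(F)\ge0$.
\end{lemma}
\begin{proof}
We first check that no other lattice point of $\cQ$ has an odd set listed in the
table. By~\eqref{eq:types}, a point with a four-element odd set is determined by
splitting that set into a cyclically consecutive pair $\{j-1,j\}$ and a pair
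meeting $\{1,6\}$. Each of the seven listed four-element sets contains exactly
two consecutive pairs, and only one of them leaves a pair meeting $\{1,6\}$.

The odd sets $\{3,4\}$ and $\{2,4\}$ can arise only from the first form
in~\eqref{eq:types}, with $u_b$ occurring twice. If $a=b$, the odd set is
$\{j-1,j\}$, and we obtain $t_4u_1^2$ or $t_4u_6^2$. If $b=j-1$, then $j=2$,
because $j$ lies in the odd set. We then obtain $t_2u_4u_1$.

Next let $\alpha,\alpha'$ be lattice points of $\cQ$ with the same odd set. If
both lie in $\cE$, so does their midpoint, since the only case with
$\alpha\ne\alpha'$ has midpoint $t_4u_1u_6$. Conversely, suppose that the
midpoint is $t_ju_au_b\in\cE$, with $b\in\{1,6\}$. Then $\alpha$ and $\alpha'$
are $t_j$ times quadratic monomials with product $u_a^2u_b^2$, each divisible by
$u_1$ or $u_6$. If $a\notin\{1,6\}$, both quadratic monomials equal $u_au_b$.
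Otherwise $j=4$, and both involve only $u_1$ and $u_6$. In either case
$\alpha,\alpha'\in\cE$.

By Lemma~\ref{lem:newton}, the diagonal exponents of a Gram term $u^\mu q^2$ of
$F$ lie in $\cQ$. They have a common odd set, so either all or none lie in $\cE$.
Accordingly, $\Lambda(u^\mu q^2)$ equals $0$ or $q(\one)^2$.
\end{proof}

\subsection{The two multiplier degrees}
The exponents of
\[
 u_ap=\sum_{j=1}^6t_ju_a(u_1+u_6)-5u_au_1-6u_au_6
\]
lie in $\cQ$, and its coefficients sum to $1$. Exactly two of its twelve positive
terms belong to $\cE$ if $a\ne3$, and exactly one does if $a=3$. Hence
\begin{equation}\label{eq:values}
 \Lambda(u_ap)=-1\quad(a\ne3),\qquad\Lambda(u_3p)=0.
\end{equation}

\begin{proposition}\label{prop:B}
The polynomial $B$ has no multiplier of degree at most one.
\end{proposition}
\begin{proof}
Otherwise, restrict to the face~\eqref{eq:face} and take the part of highest
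degree. This gives $M_0p\in\T$, where $M_0$ is a positive constant or a nonzero
linear form with nonnegative coefficients. In the linear case,
Lemma~\ref{lem:functional} and~\eqref{eq:values} force $M_0$ to be a multiple of
$u_3$. In both cases, multiplication by $u_1/M_0$ gives $u_1p\in\T$. This
contradicts $\Lambda(u_1p)=-1$.
\end{proof}

\begin{proposition}\label{prop:H}
The polynomial $H$ has no constant multiplier.
\end{proposition}
\begin{proof}
Differentiating $P=D_{11}S_{11,1}$ in the direction $\one$ gives
\[
 \frac H{2D_{11}}=S_{11,1}\sum_i\frac1{d_i}-\sum_i\frac{x_i-x_{i+1}}{d_i^2}.
\]
Put $\ell_0(u)=u_1+2(u_2+u_3+u_4+u_5)+u_6$, and write $1/u$ for the vector of
reciprocals. On the face~\eqref{eq:face}, the two sums above are
\[
 \ell_0(1/u)+\frac1v\qquad\text{and}\qquad
 \sum_{j=1}^6\frac{t_j}{u_j}-\sum_{j=1}^5\frac1{u_j}-\frac{u_6}{v^2}.
\]
Since $D_{11}$ is $v$ times a monomial there, $H\in\T$ would imply
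\[
 p\,\ell_0(1/u)+(s-5)-v\sum_{j=1}^6\frac{t_j}{u_j}+v\sum_{j=1}^5\frac1{u_j}\in\T.
\]
The substitution $u_j\mapsto1/u_{7-j}$ sends $t_j$ to $t_{8-j}$, and divides both
$v$ and $p$ by $u_1u_6$. Applying it and multiplying by $u_1u_6$, we get
\[
 p\,\ell_0(u)+u_1u_6(s-5)-v\sum_{j=1}^6t_ju_{j-1}+v\sum_{j=2}^6u_j\in\T.
\]
All exponents now lie in $\cQ$. The four summands have $\Lambda$-values $-8$,
$0$, $-12$ and $10$. Their total is negative, contrary to
Lemma~\ref{lem:functional}.
\end{proof}

\subsection{The number of boundary blocks}
\begin{proof}[Proof of Theorem~\ref{thm:eleven}]
The degree statements follow from Propositions~\ref{prop:B} and~\ref{prop:H} and
the certificates of \cite{GQCFG}.

Let $M$ be a multiplier as in the last assertion. Choose weights
$w_0,\ldots,w_9$ linearly independent over $\mathbb Q$. Every nonzero polynomial
then has a unique leading monomial, which governs its growth along $x_j=y^{w_j}$
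as $y\to\infty$. The form $M$ contains all pure powers, so its leading monomial
is a square. By Lemma~\ref{lem:newton}, the leading exponent of $B$ is congruent
modulo two to the mask of a block.

On $x_{10}=0$ we have $D_{11}=x_0x_9\prod_{j=0}^8(x_j+x_{j+1})$ and
\[
 S_{11,1}=\sum_{j=0}^7\frac{x_j}{x_{j+1}+x_{j+2}}
          +\frac{x_8}{x_9}+\frac{x_9}{x_0}+O(1).
\]
The $512$ monomials
\[
 X_b=x_0x_9\prod_{j=0}^8x_{j+1}(x_j/x_{j+1})^{b_j},\qquad b\in\{0,1\}^9,
\]
have distinct exponents modulo two. If $b\ne\one$, let $i$ be the last index with
$b_i=0$. Choose $w_i-w_{i+1}$ close to $20$, and $w_j-w_{j+1}$ close to $2b_j-1$
for $j\ne i$. The leading monomial of $D_{11}$ is then $X_bx_i/x_{i+1}$, and
$S_{11,1}\sim x_i/x_{i+1}$. So $B$ has leading monomial $X_b(x_i/x_{i+1})^2$.
If instead all differences $w_j-w_{j+1}$ are close to $-1$, then
$S_{11,1}\sim x_9/x_0$, and $B$ has leading monomial $X_{\one}(x_9/x_0)^2$. Thus
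$512$ different masks occur.
\end{proof}

\section{Lower bounds in many variables}\label{sec:lower}
Throughout this section $m\ge3$, the polynomial $M$ satisfies~\eqref{eq:cert},
and $F=\sum_\nu F_\nu$ is a decomposition into Gram terms. We use Chebyshev's
inequality in the following form. A polynomial of degree at most $k$ that is
bounded in modulus by $1$ on $[-1,1]$ is bounded by $(|y|+\sqrt{y^2-1})^k$ at any
real $y$ with $|y|\ge1$.

\subsection{Poles of a Gram term}
The exponents of $F$ lie in $\R_{\ge0}^m+\Delta$. By Lemmas~\ref{lem:newton}
and~\ref{lem:lattice}, we can write
\[
 F_\nu=A_\nu+\sum_{j=1}^mt_jr_{\nu j},
\]
where $A_\nu$ and $r_{\nu j}$ are polynomials and $r_{\nu j}$ does not involve
$u_j$. Comparing coefficients of $u_j^{-1}$ gives
\begin{equation}\label{eq:residue}
 \sum_\nu r_{\nu j}=M|_{u_j=0}.
\end{equation}

\begin{lemma}\label{lem:poles}
Let $\mu$ be the mask of $F_\nu$.
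\begin{enumerate}
\item[(a)] Each $r_{\nu j}$ is nonnegative on the orthant, and $r_{\nu j}=0$ if
$\mu_j=0$.
\item[(b)] If $\mu_i=1$ and $i\notin\{j-1,j\}$, then $u_i$ divides $r_{\nu j}$.
\item[(c)] Let $u\in\R_{\ge0}^m$ be nonzero, and suppose that $\mu_j=0$ whenever
$u_j=0<u_{j-1}$. Then
\[
 A_\nu(u)+\sum_{j:\,u_j>0}t_j(u)\,r_{\nu j}(u)\ge0.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $r_{\nu j}\ne0$, then $t_jr_{\nu j}$ is the part of $F_\nu$ of lowest order in
$u_j$. It is therefore a Gram term with mask $\mu$. Hence it is nonnegative, and
the lowest power of each $u_i$ in it is congruent to $\mu_i$ modulo two. This
proves (a) and (b).

For (c), replace each maximal run of zeros in $u$, of length $w$, by
$(y^w,y^{w-1},\ldots,y)$ with $y>0$. At the first index of a run, $r_{\nu j}$
vanishes identically by (a). At its other indices, $t_j=y$. Now let
$y\downarrow0$ in the inequality $F_\nu\ge0$.
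\end{proof}

\subsection{Powers of the coordinate sum}
For this multiplier, a single run of zeros is enough.

\begin{proposition}\label{prop:power}
Let $v=1$ or $v=u_1+u_m$. If $M=v\ell^k$ certifies $s\ge c$, then
\[
 c\le8\log_2m+6\log_2(k+1)+14.
\]
\end{proposition}
\begin{proof}
Put $L=\lceil\log_2(9m^4(k+1)^3)\rceil$. It suffices to prove $c\le2L+5$, so we
may assume $m>2L+5$. Set $u_m=1$, set $u_j=2^{-j}$ for $1\le j\le L$, and set the
remaining $w=m-1-L$ variables equal to $\xi$. A bar denotes this substitution.
Then
\[
 \bar s=2L+2^{-L}/\xi+(w-1)+\xi.
\]
Let $g(\xi)$ be the sum of those $\bar F_\nu$ whose masks have $\mu_{L+1}=0$. It
is a polynomial by Lemma~\ref{lem:poles}(a). Since
$0\le g\le\bar M(\bar s-c)$ for $\xi>0$, its degree is at most $k+1$.

By parts (a) and (c) of the lemma, each summand of $g$ satisfies
$\bar F_\nu(0)\ge\sum_{j=L+3}^{m-1}\bar r_{\nu j}(0)$. For the other $\nu$, the
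right-hand side vanishes by part (b). Hence~\eqref{eq:residue} gives
\[
 g(0)\ge(w-2)\bar M(0).
\]
Put $\xi_0=2^{-L}$ and $\xi_1=m^{-2}(k+1)^{-1}$. On $[\xi_0,\xi_1]$ we have
$\bar M\le e^{1/m}\bar M(0)$ and $\bar s\le2L+w+1$. Moreover,
$\rho=\sqrt{\xi_0/\xi_1}$ is at most $1/(3m(k+1))$. Chebyshev's inequality yields
\[
 g(0)\le\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^{k+1}\max_{[\xi_0,\xi_1]}g
 \le e^{2/m}\bar M(0)\,(2L+w+1-c).
\]
Since $\bar M(0)>0$ and $(w-2)e^{-2/m}\ge w-4$, we obtain $c\le2L+5$.
\end{proof}

\subsection{Three analytic lemmas}
An arbitrary multiplier may vanish whenever a long run of coordinates does. We
shall instead use many short runs, chosen at random.

On the plane slit along $[0,\infty)$, put $\Omega(\zeta)=\sqrt2\,(-\zeta)^{1/4}$,
using the principal branch. Its real part lies between $|\zeta|^{1/4}$ and
$\sqrt2\,|\zeta|^{1/4}$. Its boundary values at $y>0$, from above and below, are
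$(1\mp\mathrm i)y^{1/4}$.

Fix $0<\eps<1$, and define $\lambda,\eta>0$ by
\[
 \lambda=(3\eta)^4=\eps/32000.
\]
Let $Y$ have density $e^{-y^{1/4}}/24$ on $(0,\infty)$. Let $Z$ equal $0$ with
probability $1-\eps$, and otherwise be distributed as $1+Y$. Since
$\E Y^j=(4j+3)!/6\le840^j(j!)^4$, Minkowski's inequality gives
\begin{equation}\label{eq:moments}
 \E Z^j\le1000^j(j!)^4.
\end{equation}

\begin{lemma}[Moving an atom]\label{lem:atom}
There is $\beta=\beta(\eps)\in(0,1/2]$ with the following property. For
$0<b\le2\beta$, some random variable $Z'$ with values in $\{-b\}\cup[1,\infty)$
has the same moments as $Z$ and equals $-b$ with probability $1-\eps$.
\end{lemma}
\begin{proof}
Let $g$ be a polynomial and $a>0$. Cauchy's formula for $ge^{-\Omega}$, on a
contour surrounding the slit, gives
\[
 g(-a)=\E[g(Y)\psi_a(Y)],\qquad
 \psi_a(y)=\frac{24\,e^{\sqrt2\,a^{1/4}}\sin(y^{1/4})}{\pi(y+a)}.
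\]
As $a\to1$, the functions $\psi_a$ converge uniformly to $\psi_1$. Choose $\beta$
so that $|\psi_1-\psi_{1+b}|\le\eps$ for $0<b\le2\beta$. For any polynomial $f$,
apply the formula to $g(y)=f(1+y)$ with $a=1$ and $a=1+b$. This yields
\[
 \E f(Z)=(1-\eps)f(-b)
 +\E\Bigl[f(1+Y)\bigl(\eps+(1-\eps)(\psi_1-\psi_{1+b})(Y)\bigr)\Bigr].
\]
The right-hand side is integration against a positive measure. Taking $f=1$ shows
that it is a probability measure, and we let it be the law of $Z'$.
\end{proof}

\begin{lemma}[Choosing a base point]\label{lem:base}
Let $\Phi\ne0$ be a polynomial of degree at most $k$ in at least two cyclically
indexed variables, nonnegative on the orthant. There is a point $h\ge0$ such that
$\Phi(h)>0$, $\sum_ih_i^{1/4}\le63k/\eta$, and, for every $i$ and every
$\zeta\in\mathbb C$,
\[
 h_i\le2h_{i+1},\qquad
 |\Phi(h+\zeta\ee_i)|\le\Phi(h)\exp(3\eta|\zeta|^{1/4}).
\]
\end{lemma}
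\begin{proof}
Use the linear coordinates $y_i=h_i-h_{i-1}/2$, whose inverse is
$h_i=\sum_{r\ge0}2^{-r}y_{i-r}$. Write $\Psi(y)=\Phi(h)$ and
$V(y)=\eta\sum_iy_i^{1/4}$. The function $\Psi e^{-V}$ attains a positive maximum
on $y\ge0$. Fix a maximizer $y$, and let $h$ correspond to it. Then
$0\le h_i\le2h_{i+1}$.

For $0\le a\le1/16$, maximality gives $0\le\Psi(ay)\le\Psi(y)e^{-V(y)/2}$.
Chebyshev's inequality at $a=1$ therefore gives $e^{V(y)/2}\le62^k$. So
$V(y)\le9k$, and by subadditivity of the fourth root,
\[
 \sum_ih_i^{1/4}\le(1-2^{-1/4})^{-1}\sum_iy_i^{1/4}\le63k/\eta.
\]

Maximality and subadditivity also give, for $a,a'\ge0$,
\[
 0\le\Psi(y+a\ee_i+a'\ee_{i+1})
 \le\Psi(y)\exp\bigl(\eta a^{1/4}+\eta(a')^{1/4}\bigr).
\]
If a complex polynomial $g$ satisfies $|g(a)|\le\exp(\eta a^{1/4})$ for $a\ge0$,
then $|g(\zeta)|\le\exp(\sqrt2\,\eta|\zeta|^{1/4})$ everywhere. This is the
maximum principle for $ge^{-\eta\Omega}$, which tends to zero at infinity. Apply
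this fact in each of $a$ and $a'$, and then put $a=\zeta$ and $a'=-\zeta/2$. The
corresponding point is $h+\zeta\ee_i$, and $\sqrt2(1+2^{-1/4})<3$.
\end{proof}

\begin{lemma}[Removing an average]\label{lem:deconv}
Let $G$ be a real polynomial in one variable, and put
$\phi(\zeta)=\E G(\zeta+Z)$. Suppose that $\phi(0)=1$ and
$|\phi(\zeta)|\le\exp(3\eta|\zeta|^{1/4})$ on $\mathbb C$. Then
\[
 G(-b)\ge1-\eps\quad(0\le b\le1),\qquad\E[ZG(Z)]\le4000.
\]
\end{lemma}
\begin{proof}
Let $\phi_r$ and $G_r$ be the coefficients of $\zeta^r$. Cauchy's estimate on
$|\zeta|=(r/\eta)^4$ gives $|\phi_r|\le\lambda^r/(r!)^4$ for $r\ge1$, and this
also holds for $r=0$. Put $A=\max_r|G_r|(r!)^4\lambda^{-r}$ and
$\sigma=\sum_{j\ge1}(1000\lambda)^j\le\eps/31$. By~\eqref{eq:moments},
\[
 |\phi_r-G_r|\le\sum_{j\ge1}\binom{r+j}j|G_{r+j}|\,\E Z^j
 \le\frac{A\lambda^r}{(r!)^4}\sum_{j\ge1}(1000\lambda)^j\binom{r+j}j^{-3}
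 \le\frac{\sigma A\lambda^r}{(r!)^4}.
\]
Thus $A\le1+\sigma A$, so $A\le2$ and $G_0\ge1-2\sigma$. It follows that
$G(-b)\ge G_0-2\sum_{r\ge1}\lambda^r\ge1-4\sigma\ge1-\eps$. Finally,
\[
 \E[ZG(Z)]\le2\sum_{r\ge0}\lambda^r1000^{r+1}(r+1)^4
 \le2000\sum_{r\ge0}(16000\lambda)^r\le4000.\qedhere
\]
\end{proof}

\subsection{Arbitrary multipliers}
\begin{proposition}\label{prop:linear}
For each $0<\eps<1$ there is a constant $K_\eps$, independent of $m$, such that
if a polynomial of degree at most $k$ certifies $s\ge c$, then
\[
 c\le3\eps m+K_\eps(k+1).
\]
\end{proposition}
\begin{proof}
Fix an integer $w\ge(7+8000/\beta)/\eps$. Since $c\le m$, we may assume $m\ge w$.

\emph{Step 1: windows.}
Divide the cycle of indices into $N=\lfloor m/w\rfloor$ consecutive arcs of
lengths between $w$ and $2w$. The \emph{window} $W_l$ is the $l$th arc without
its first index. Let $i_l$ be the first index of $W_l$, and put
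$W_l^\circ=W_l\setminus\{i_l,i_l+1\}$. Substitute
\[
 u_{i_l-1}=a_l,\qquad u_j=\omega_j\xi_l\quad(j\in W_l),
\]
where the constants $\omega_j\in(1,2)$ increase along each window. A bar denotes
this substitution. Since $M$ cannot vanish on an open set, we can choose the
$\omega_j$ so that $\bar M(a,\xi)$ is not the zero polynomial. With
$T_l=\sum_{j\in W_l^\circ}\omega_{j-1}/\omega_j\le|W_l|$, we have
\begin{equation}\label{eq:sbar}
 \bar s\le\sum_{l=1}^N
 \Bigl(T_l+1+\frac{a_l}{\xi_l}+\frac{2\xi_l}{a_{l+1}}\Bigr),\qquad a_{N+1}=a_1.
\end{equation}

\emph{Step 2: the reference measure.}
Let $Z_1,\ldots,Z_N$ be independent copies of $Z$, and put
\[
 a_l=\beta+h_{2l-1},\qquad\xi_l=\beta+h_{2l}+Z_l,\qquad
 \Phi(h)=\E\bar M(a,\xi).
\]
The polynomial $\Phi$ is nonnegative on the orthant and has the same part of
highest degree as $\bar M$. Fix $h$ as in Lemma~\ref{lem:base}, and scale the
certificate so that $\Phi(h)=1$.

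Call $l$ \emph{good} if $h_{2l}\le\beta$, and \emph{bad} otherwise. There are at
most $63k/(\eta\beta^{1/4})$ bad indices. Let $G_l(z)$ be the expectation of
$\bar M$ with $Z_l$ replaced by the number $z$. Then
$\E G_l(\zeta+Z)=\Phi(h+\zeta\ee_{2l})$, so Lemma~\ref{lem:deconv} gives
\begin{equation}\label{eq:local}
 \E[Z_l\bar M]\le4000\quad\text{for all }l,\qquad
 \E\bigl[\bar M|_{\xi_l=0}\bigr]\ge1-\eps\quad\text{for good }l.
\end{equation}
The inequalities $h_i\le2h_{i+1}$ imply $a_l/\xi_l\le2$ and
$\xi_l/a_{l+1}\le2+Z_l/\beta$. Since $\bar F\le\bar M(\bar s-c)$,
equations~\eqref{eq:sbar} and~\eqref{eq:local} yield
\begin{equation}\label{eq:above}
 \E\bar F\le\sum_lT_l+N(7+8000/\beta)-c\le\sum_lT_l+\eps m-c.
\end{equation}

\emph{Step 3: a measure for each Gram term.}
Fix $\nu$, let $\mu$ be the mask of $F_\nu$, and let $J$ be the set of good $l$
with $\mu_{i_l}=0$. By Lemma~\ref{lem:poles}(a), the Laurent polynomial
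$\bar F_\nu$ has no negative power of $\xi_l$ for $l\in J$. For these $l$,
replace $Z_l$ by an independent variable from Lemma~\ref{lem:atom}, with
$b=\beta+h_{2l}$. This changes neither $\E\bar F_\nu$ nor the expectation of any
polynomial.

Now $\xi_l\ge0$ for all $l$. The event $\xi_l=0$ has probability $1-\eps$ for
$l\in J$, and is impossible for $l\notin J$. Hence Lemma~\ref{lem:poles}(c)
applies at every sample point. Together with part (a), it gives
\[
 \bar F_\nu\ge\sum_{l:\,\xi_l=0}\ \sum_{j\in W_l^\circ}
 \frac{\omega_{j-1}}{\omega_j}\,\bar r_{\nu j}.
\]
Taking expectations and using independence, we obtain
\begin{equation}\label{eq:term}
 \E\bar F_\nu\ge(1-\eps)\sum_{l\in J}\ \sum_{j\in W_l^\circ}
 \frac{\omega_{j-1}}{\omega_j}\,\E\bigl[\bar r_{\nu j}|_{\xi_l=0}\bigr].
\end{equation}
The $\bar r_{\nu j}$ are polynomials, so all expectations in~\eqref{eq:term} may
again be taken in the reference measure. If $l$ is good and $l\notin J$, then
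$\mu_{i_l}=1$. In that case $\bar r_{\nu j}|_{\xi_l=0}=0$ for $j\in W_l^\circ$,
by Lemma~\ref{lem:poles}(b). We may therefore extend the outer sum
in~\eqref{eq:term} to all good $l$.

\emph{Step 4: summation.}
Sum over $\nu$, and apply~\eqref{eq:residue} and~\eqref{eq:local}:
\[
 \E\bar F\ge(1-\eps)\sum_{l\text{ good}}T_l\,\E\bigl[\bar M|_{\xi_l=0}\bigr]
 \ge(1-2\eps)\sum_{l\text{ good}}T_l.
\]
Comparison with~\eqref{eq:above} gives
\[
 c\le\eps m+2\eps\sum_lT_l+\sum_{l\text{ bad}}T_l
 \le3\eps m+\frac{126\,w}{\eta\beta^{1/4}}\,k.
\]
The numbers $w$, $\eta$ and $\beta$ depend only on $\eps$.
\end{proof}

\section{Construction of multipliers of linear degree}\label{sec:upper}
Fix $\gamma<\gamma_\theta$. We cut the cyclic sum into pieces of bounded length,
certify inequalities for each piece, and join the certificates by one identity.

\subsection{Inequalities for a segment}
A \emph{segment} of length $L\ge1$ is a positive vector $(x_0,\ldots,x_{L+1})$.
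Associate to it
\[
 \Sigma=\sum_{i=0}^{L-1}\frac{x_i-\theta x_{i+1}}{x_{i+1}+x_{i+2}},\qquad
 Q=\frac{x_0+x_1}{x_L+x_{L+1}}.
\]
Every summand of $\Sigma$ is at least $-1$. The ratio
$(x_i+x_{i+1})/(x_{i+1}+x_{i+2})$ exceeds the $i$th summand by at most $2$. The
arithmetic--geometric-mean inequality therefore gives
\begin{equation}\label{eq:crude}
 \Sigma\ge-L,\qquad Q\le(\Sigma/L+2)^L.
\end{equation}

\begin{lemma}\label{lem:line}
There is $\chi>0$ such that $\chi\log Q\le\Sigma-\gamma_\theta L+6$ for all
segments of all lengths.
\end{lemma}
\begin{proof}
Write $X=\Sigma-\gamma_\theta L+6$. Take finitely many segments with
$\prod_jQ_j\ge1$, and arrange them cyclically. We can rescale them so that the
last two entries of each have a sum $d$ no larger than the sum of the first two
entries of the next. After each segment, insert one further entry, equal to its
$d$. The cyclic sum of the resulting tuple has three additional summands per
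segment, each at most $1$. Thus
$\sum_j(\Sigma_j+3)\ge\gamma_\theta\sum_j(L_j+3)$, and so $\sum_jX_j\ge0$.

In particular, $X\ge0$ whenever $Q\ge1$. Given two segments with $Q>1>Q'$, take
many copies of each, with the ratio of their numbers tending to
$-\log Q'/\log Q$ from above. This gives $X/\log Q\ge X'/\log Q'$. Hence
$\chi=\inf_{Q>1}X/\log Q$ satisfies the asserted inequality for every segment.

For $x_i=2^i$, each summand equals $(1-2\theta)/6<\gamma_\theta$. A long segment
of this form has $X<0$ and $Q<1$, which forces $\chi>0$.
\end{proof}

Fix an integer $L_0\ge7/(\gamma_\theta-\gamma)$.

\begin{lemma}\label{lem:rho}
There is a positive integer $N$ such that, for every segment of length
$L\in[L_0,2L_0]$, the number
\[
 \rho=1+\frac{\Sigma-\gamma L}{\chi N}
\]
satisfies $\rho>0$ and $\rho^N\ge Q$.
\end{lemma}
\begin{proof}
Put $U=\Sigma-\gamma L$. Lemma~\ref{lem:line} gives $Q\le e^{(U-1)/\chi}$.
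By~\eqref{eq:crude}, $U\ge-4L_0$, and $Q\le(U+3)^{2L_0}$ when $U\ge0$.

For $N>4L_0/\chi$ we have $\rho>0$, and $\rho^N$ increases with $N$ to
$e^{U/\chi}$, uniformly for bounded $U$. Fix one such $N_0>2L_0$. Comparing
degrees in $U$ gives a number $U_1\ge0$ such that $\rho^N\ge(U+3)^{2L_0}$ for all
$U\ge U_1$ and $N\ge N_0$. On $[-4L_0,U_1]$, we have $\rho^N\ge e^{(U-1)/\chi}$
once $N$ is large enough.
\end{proof}

\subsection{Assembly of the certificate}
\begin{proposition}\label{prop:upper}
There is $K$ such that $\delta(P_n)\le Kn$ for all $n\ge2L_0+2$.
\end{proposition}
\begin{proof}
Artin's theorem states that a polynomial nonnegative on all of real space becomes
a sum of squares after multiplication by some nonzero sum of squares. Let $f$ be
nonnegative on the orthant. Apply the theorem to $f(y_0^2,y_1^2,\ldots)$, and
average the identity over all sign changes. The average of a square has the form
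$\sum_\mu y^{2\mu}q_\mu(y^2)^2$. So $f$ has a multiplier that itself lies
in $\T$.

The rational functions $\rho$, $Q$ and $\rho^N-Q$ are nonnegative on the open
orthant, and have denominators with nonnegative coefficients. For each
$L\in[L_0,2L_0]$, there is therefore a nonzero polynomial $A\in\T$ such that
$A\rho$, $AQ$ and $A(\rho^N-Q)$ are polynomials in $\T$. The degrees of all these
polynomials are bounded independently of $n$.

Split the $n$ summands of $S_{n,\theta}$ into $r$ consecutive groups with lengths
in $[L_0,2L_0]$. Each group is a segment in distinct variables. Let $\rho_j$,
$Q_j$ and $A_j$ be the corresponding functions. Then $\prod_jQ_j=1$. Let $e_l$
denote the elementary symmetric polynomials, and put
\[
 E_l=\frac{e_l(\rho_1,\ldots,\rho_r)}{\binom rl},\qquad
 E=\sum_{l=0}^{r-1}E_l,\qquad G=\sum_{l=0}^{N-1}E_r^{\,l}.
\]
We have $S_{n,\theta}-\gamma n=\chi Nr(E_1-1)$. Telescoping gives
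\begin{equation}\label{eq:assembly}
 EG\,(E_1-1)=G\sum_{l=1}^{r-1}(E_1E_l-E_{l+1})
 +\Bigl(\prod_j\rho_j^N-\prod_jQ_j\Bigr).
\end{equation}
Comparison of coefficients shows that
\[
 r(r-l)\binom rl(E_1E_l-E_{l+1})
 =\sum_{a<b}(\rho_a-\rho_b)^2\,e_{l-1}(\rho_j:j\ne a,b).
\]
The last bracket of~\eqref{eq:assembly} is a sum of products, each containing one
of $Q_j$ and $\rho_j^N-Q_j$ for every $j$. Hence multiplication by
$\prod_jA_j^{N+1}$ turns the right-hand side of~\eqref{eq:assembly} into a
polynomial in $\T$.

Likewise $M=EG\prod_jA_j^{N+1}$ is a nonzero polynomial in $\T$, of degree at
most a constant times $r$. Since $D_n\in\T$, it is a multiplier for $P_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
In case (i), $P_n$ has nonnegative coefficients. This is immediate for
$\theta=0$. For $\theta=1$, it follows by summing the identity
\[
 \frac{a-b}{b+c}+\frac12
 =\frac{2a^2+ab+bc}{2(a+b)(b+c)}+\frac12\Bigl(\frac a{a+b}-\frac b{b+c}\Bigr)
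\]
over $(a,b,c)=(x_i,x_{i+1},x_{i+2})$, since the last term telescopes.

For (ii), put $\Gamma=\gamma+\theta/2\in(0,1)$. Lemma~\ref{lem:restrict} reduces
both assertions to $B_n$. Lemma~\ref{lem:face} and
Proposition~\ref{prop:linear}, with $\eps=\Gamma/6$, give
\[
 \Gamma n-1\le\Gamma n/2+K_\eps(\delta(B_n)+2).
\]
If $\ell^k$ is a multiplier, Proposition~\ref{prop:power} gives
\[
 \Gamma n-1\le8\log_2n+6\log_2(k+1)+14.
\]
These inequalities imply the two bounds for large $n$. Part (iii) is
Proposition~\ref{prop:upper}.
\end{proof}

\section{Discussion}\label{sec:discussion}
All the degree obstructions above come from one face of the orthant. On that face
the inequality is an easy consequence of the arithmetic--geometric-mean
inequality, but each Gram term is constrained by the parity of its exponents.
This constraint accounts for both multipliers of \cite{GQCFG}. It also forces the
jump from degree zero to linear degree as $\gamma$ passes $-\theta/2$.

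Several questions remain. The constants $\kappa$ and $K$ produced here are far
apart, and at $\gamma=\gamma_\theta$ we prove only the lower bounds. We do not
assert that some power of $\ell$ is always a multiplier. For eleven variables,
the least sizes of the Gram matrices and the least number of derivative blocks
are not determined. Finally, Theorem~\ref{thm:eleven} and
Lemma~\ref{lem:restrict} give $\delta(P)\ge2$, and we do not know whether
equality holds.

\begin{thebibliography}{99}
\bibitem{Ar} E.~Artin, \"Uber die Zerlegung definiter Funktionen in Quadrate,
\emph{Abh. Math. Sem. Univ. Hamburg} 5 (1927), 100--115.
\bibitem{BGP} G.~Blekherman, J.~Gouveia and J.~Pfeiffer, Sums of squares on the
hypercube, \emph{Math. Z.} 284 (2016), 41--54.
\bibitem{CL} M.-D.~Choi and T.-Y.~Lam, Extremal positive semidefinite forms,
\emph{Math. Ann.} 231 (1977), 1--18.
\bibitem{CP} N.~Coleman and D.~V.~Pasechnik, The cases of Hilbert 17th Problem
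where a quadratic multiplier suffices, arXiv:2612.43148.
\bibitem{Dr} V.~G.~Drinfeld, A cyclic inequality, \emph{Math. Notes} 9 (1971),
68--71.
\bibitem{El} \'A.~Elbert, On a cyclic inequality, \emph{Period. Math. Hungar.} 4
(1973), 163--168.
\bibitem{GQCF} D.~Guo, R.~Qiu, Y.~Cao and R.~Feng, A finite certificate for the
positive $n=9$ Vasc inequality, arXiv:2606.06136.
\bibitem{GQCFG} D.~Guo, R.~Qiu, Y.~Cao, R.~Feng and X.-S.~Gao, Exact rational
certificates and a Lean formalization of the eleven-variable Vasc inequality,
arXiv:2610.13463.
\bibitem{GKZ} F.~Guo, E.~L.~Kaltofen and L.~Zhi, Certificates of impossibility of
Hilbert--Artin representations of a given degree for definite polynomials and
functions, \emph{Proc. ISSAC 2012}, 195--202.
\bibitem{HLP} G.~H.~Hardy, J.~E.~Littlewood and G.~P\'olya, \emph{Inequalities},
2nd ed., Cambridge University Press, 1952.
\bibitem{Re78} B.~Reznick, Extremal PSD forms with few terms, \emph{Duke Math.
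J.} 45 (1978), 363--374.
\bibitem{Re89} B.~Reznick, Forms derived from the arithmetic-geometric
inequality, \emph{Math. Ann.} 283 (1989), 431--464.
\bibitem{Re05} B.~Reznick, On the absence of uniform denominators in Hilbert's
17th problem, \emph{Proc. Amer. Math. Soc.} 133 (2005), 2829--2834.
\bibitem{St} T.~J.~Stieltjes, Recherches sur les fractions continues, \emph{Ann.
Fac. Sci. Toulouse} 8 (1894), J1--J122.
\bibitem{XY} T.~Xu and W.~Yu, A finite certificate for the positive $n=11$ Vasc
inequality, arXiv:2610.04549.
\bibitem{Zh} G.~Zhao, Stochastic operator algebras: intrinsic cumulant geometry,
arXiv:2606.29292.
\end{thebibliography}
\end{document}
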